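# THE DIMENSION NEEDED TO CONFINE ALL GREEDY PURSUITS TO A SMALL SUPERSET OF THE SUPPORT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A support that fails the Exact Recovery Condition (ERC) may have a superset that satisfies it. That superset confines every algorithm of the General Matching Pursuit class. We determine the dimension in which this can happen for all supports at once. Fix a weakness parameter $\rho<1$. We construct dictionaries of $N$ atoms in dimension $O(s(\log N/\log\log N)^2)$ in which every support of size $s$ lies in a full-rank support of size $O(s)$ with ERC constant at most $\rho$. Coherence bounds need a dimension of order $s^2$ for such a guarantee. We also prove that this order is optimal among all normalized dictionaries, for $s^2\le N\le\exp(s^{1/12})$. Below it, some weak pursuit selects $N^{0.9}$ different atoms on an $s$-sparse signal. Stability of the whole class thus takes strictly more measurements than recovery by Basis Pursuit.

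***Index Terms*—** Sparsity, Compressed sensing, Exact Recovery Condition, Matching Pursuit, Basis Pursuit, Lower bounds

## 1. INTRODUCTION

Greedy algorithms such as Matching Pursuit (MP) [1] and Orthogonal Matching Pursuit (OMP) [2] build a sparse representation of a signal one atom at a time. Their many variants share one tool of analysis, the Exact Recovery Condition (ERC) [3, 4]. If a support satisfies it, none of these algorithms ever leaves that support. Mailhé, Sturm and Plumbley showed that the ERC does not pass from a support to its subsets [5]. They concluded that the ERC on a *superset* of the support can serve as a bound on the number of wrong atoms, and suggested further study of the links with $\ell_1$ minimization.

This paper asks how far that idea goes. Can every sparse support have a small ERC superset, well beyond the sparsity allowed by coherence? Can this happen with as few measurements as $\ell_1$ minimization needs? When the ERC is required with a fixed margin, the answers are yes and no. Our main result is that the necessary and sufficient dimension has order
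$$s\left(\frac{\log N}{\log\log N}\right)^2 .$$

After reviewing earlier work, we establish two properties of nested supports. We then prove the lower bound, give the construction, and combine the two in Theorem 10.

## 2. STATE OF THE ART

A dictionary $\mathbf\Phi=(\boldsymbol\varphi_j)_{1\le j\le N}$ is a family of unit vectors of $\mathbb C^M$. For a support $T\subseteq[1,N]$, we write $\mathbf\Phi_T$ for the subdictionary and $\mathbf P_T$ for the orthogonal projector on its span. Norms without a subscript are Euclidean. We define $h(N)$ by $h^h=N$, so that $h(N)\sim\log N/\log\log N$.

### 2.1. The Weak General MP class

Fix $0<\rho<1$. A *$\rho$-weak pursuit* starts from the residual $\mathbf r=\mathbf y$. At each iteration it selects any atom with
$$|\langle\mathbf r,\boldsymbol\varphi_j\rangle|>\rho\,\|\mathbf\Phi^*\mathbf r\|_\infty .$$
It then chooses any new residual such that $\mathbf y-\mathbf r$ is in the span of the atoms selected so far. Up to the strictness of the inequality, this is the Weak General MP class of Gribonval and Vandergheynst [4]. It contains MP, OMP and their weak versions.

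### 2.2. Recovery conditions

**Theorem 1** (Exact Recovery Condition [3, 4])**.** *Suppose that $\mathbf\Phi_T$ has full column rank and*
$$\max_{j\notin T}\|\mathbf\Phi_T^\dagger\boldsymbol\varphi_j\|_1\le\rho .\tag{1}$$
*If $\mathbf x$ is supported in $T$, then every $\rho$-weak pursuit run on $\mathbf{\Phi x}$ selects only atoms of $T$, and Basis Pursuit recovers $\mathbf x$.*

The uniform guarantees that we know for the whole class derive (1) from coherence [3, 4]. By the Welch bound [6], this takes $M\gtrsim s^2$ when $N\ge2M$. Rauhut showed that the failure of uniform $s$-step recovery by OMP is real for random Fourier measurements [7].

Much less is needed for particular algorithms. With $M=O(s\log(N/s))$, the restricted isometry property gives recovery by Basis Pursuit [8]. It also gives recovery by OMP and weak OMP in $O(s)$ iterations [9, 10, 11]. Those proofs rely on the orthogonal update and do not cover the class.

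Conditions on supersets also appear in the analysis of the Lasso. Javanmard and Montanari [12] review them and introduce a version in which the superset and one sign pattern are prescribed by the signal. Condition (1) controls all sign patterns, and we ask for it on a superset of every support.

## 3. HULLS AND NESTED STABLE SUPPORTS

We first restate the ERC without a rank hypothesis.

**Definition 3.1** (Stable support)**.** *A support $T$ is* stable *if $|\langle\mathbf y,\boldsymbol\varphi_j\rangle|\le\rho\|\mathbf\Phi^*\mathbf y\|_\infty$ for all $\mathbf y\in\operatorname{span}\mathbf\Phi_T$ and all $j\notin T$.*

Since $\rho<1$, the largest correlation is then attained in $T$. For a full-rank support, $\langle\mathbf y,\boldsymbol\varphi_j\rangle=\langle\mathbf\Phi_T^*\mathbf y,\mathbf\Phi_T^\dagger\boldsymbol\varphi_j\rangle$ and $\mathbf\Phi_T^*\mathbf y$ is arbitrary, so stability is equivalent to (1).

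**Theorem 2** (Hull of a support)**.** *Every support $S$ has a smallest stable superset $\operatorname{hull}(S)$. On a signal of $\operatorname{span}\mathbf\Phi_S$, every $\rho$-weak pursuit stays in $\operatorname{hull}(S)$. On some such signal, some $\rho$-weak pursuit selects all of $\operatorname{hull}(S)$.*

*Proof.* By definition, $[1,N]$ is stable and so is any intersection of stable supports. This gives the hull. The second claim follows by induction on the iterations.

For the third, given $\mathbf y$, choose residuals that allow a new atom to be selected for as long as possible. Let $A$ be the final selected set. Then $\mathbf y\in\operatorname{span}\mathbf\Phi_A$, since otherwise $\mathbf y-\mathbf P_A\mathbf y$ would allow a new atom. So every vector of $\operatorname{span}\mathbf\Phi_A$ is a possible residual, and $A$ is stable.

As $\mathbf y$ varies, these finitely many spans cover $\operatorname{span}\mathbf\Phi_S$, so one of them contains it. A stable support contains every atom of its span. Hence that $A$ contains $S$, and therefore $\operatorname{hull}(S)$. □

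Along a chain of $n$ nested subspaces, the projection of a unit vector can travel a distance $\sqrt n$. Along stable supports, the distance is bounded.

**Theorem 3** (Bounded length)**.** *If $\emptyset=T_0\subseteq T_1\subseteq\dots\subseteq T_n$ are stable, then every atom satisfies*
$$\sum_{l=1}^n\|(\mathbf P_{T_l}-\mathbf P_{T_{l-1}})\boldsymbol\varphi_j\|\le\frac1{1-\rho}.$$

*Proof.* Let $\mathbf y_l$ be the $l$-th increment divided by its norm, or $\mathbf 0$ if it vanishes. Put $\mathbf z_l=\mathbf y_1+\dots+\mathbf y_l$ and $a_l=\|\mathbf\Phi^*\mathbf z_l\|_\infty$. This maximum is attained in $T_l$.

The atoms of $T_{l-1}$ are orthogonal to $\mathbf y_l$, so their correlation with $\mathbf z_l$ is at most $a_{l-1}$. The other atoms have correlation at most $\rho a_{l-1}+1$. By induction, $a_l\le1/(1-\rho)$. The sum to be bounded equals $\langle\mathbf z_n,\boldsymbol\varphi_j\rangle\le a_n$. □

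## 4. A LOWER BOUND FOR ALL DICTIONARIES

We show that if all hulls are small, one can build a chain that violates Theorem 3. When the average correlation between atoms is large, adding one atom moves the projections a little on average. When it is small, the next lemma gives a few atoms that move some projections a lot. Its last step resembles correlation rounding [13].

**Lemma 4** (Clusters)**.** *Let $(\mathbf u_j)_{j\in J}$ be a finite family in $\mathbb C^M$ with $0<\gamma\le\|\mathbf u_j\|^2\le1$. Suppose that the average of $|\langle\mathbf u_i,\mathbf u_j\rangle|$ over $J^2$ is at most $B/M$, with $B\ge2$. Put $\delta=\gamma^2/(8B)$.*

*Then there are at most $8\delta^{-4}$ of these vectors such that the orthogonal projector $\mathbf Q$ on their span satisfies $\|\mathbf Q\mathbf u_j\|^2\ge\delta/2$ for at least $\delta^3|J|/M$ indices $j$.*

*Proof.* Write $G_{ij}=\langle\mathbf u_i,\mathbf u_j\rangle$. Keep the indices whose row of $|G|$ has average at most $2B/M$. At least half remain. Let $\mathbb E$ denote averages over the remaining indices, so that $\mathbb E_j|G_{ij}|\le4B/M$ for each of them.

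Call a pair *heavy* if $|G_{ij}|\ge\delta$. Let $H_{ij}=G_{ij}$ on heavy pairs and $H_{ij}=0$ elsewhere. As $G$ is positive semidefinite of rank at most $M$, we have $\mathbb E|G_{ij}|^2\ge\gamma^2/M$. The pairs that are not heavy contribute at most $4B\delta/M$. Thus $\mathbb E|H_{ij}|^2\ge\gamma^2/(2M)$.

Let $\mathbf x_i=\mathbb E_jH_{ij}\mathbf u_j$. Then $\|\mathbf x_i\|\ge\langle\mathbf x_i,\mathbf u_i\rangle=\mathbb E_j|H_{ij}|^2$, so
$$\Big(\frac{\gamma^2}{2M}\Big)^2\le\mathbb E_i\|\mathbf x_i\|^2\le\mathbb E_j\,\mathbb E_{i,l}\,|G_{ji}||G_{jl}|\,\mathbf 1_{(i,l)\text{ heavy}} .$$
Fix a $j$ for which the inner average is at least the left side. Then $\gamma^2/(2M)\le\mathbb E_i|G_{ji}|\le4B/M$. The probability $\nu$ proportional to $|G_{ji}|$ on the remaining indices therefore satisfies
$$(\nu\otimes\nu)(\text{heavy pairs})\ge\delta^2,\qquad \nu(i)\le\frac{4M}{\gamma^2|J|}.\tag{2}$$

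We now choose the vectors one by one, writing $\mathbf u_i'=\mathbf u_i-\mathbf Q\mathbf u_i$ for the current $\mathbf Q$. While $\mathbb E_{\nu\otimes\nu}|\langle\mathbf u_i',\mathbf u_l'\rangle|^2\ge\delta^4/8$, adding a suitable $\mathbf u_l$ lowers $\mathbb E_\nu\|\mathbf u_i'\|^2$ by at least $\delta^4/8$. So the process stops after at most $8\delta^{-4}$ steps.

At that point, $|\langle\mathbf u_i',\mathbf u_l'\rangle|\ge\delta/2$ has probability at most $\delta^2/2$. By (2), $|\langle\mathbf Q\mathbf u_i,\mathbf Q\mathbf u_l\rangle|\ge\delta/2$ has probability at least $\delta^2/2$. One member of each such pair has $\|\mathbf Q\mathbf u\|^2\ge\delta/2$. These indices have $\nu$-measure at least $\delta^2/4$, so their number is at least $\delta^2\gamma^2|J|/(16M)\ge\delta^3|J|/M$. □

**Theorem 5** (Large hulls)**.** *Let $\gamma=1-\rho$ and $K=256\gamma^{-3}\max(2,M/s)$. If $s\ge K^6$, every dictionary of $N$ atoms in $\mathbb C^M$ has a support $S$ with $|S|\le s$ and*
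$$|\operatorname{hull}(S)|\ge\frac N4\,K^{-30\sqrt K/\gamma}.$$

*Proof.* Put $B=32\gamma^{-1}\max(2,M/s)$, so that $\delta=\gamma^2/(8B)=1/K$. Let $\tau=\sqrt{\delta/2}$, $q=\delta^{10}$ and $n=\lfloor1/(\gamma\tau)\rfloor+1$. Then
$$n\le2/(\gamma\tau)\le3\sqrt K/\gamma\le K .$$
Suppose that every support of size at most $s$ has a hull of size less than $Nq^n/4$. We derive a contradiction.

We grow a support $S$ from $\emptyset$ by steps, and follow the chain of hulls $T=\operatorname{hull}(S)$. The steps are grouped in $n$ phases. Each phase has a pool $J$ of atoms, and the first pool is $[1,N]$.

An atom of $J$ is *finished* once its projection $\mathbf P_T\boldsymbol\varphi_j$ has travelled a length at least $\tau$ during the phase. The phase ends as soon as $q|J|$ atoms are finished, and the finished atoms form the next pool.

Consider one step, with $|S|\le s$. Let $J'$ be the set of unfinished atoms of $J$ outside $T$. Since $|T|\le|J|/4$, we have $|J'|\ge|J|/2$. For $j\in J'$, stability applied to $\mathbf P_T\boldsymbol\varphi_j$ gives $\|\mathbf P_T\boldsymbol\varphi_j\|\le\rho$. So $\mathbf u_j=\boldsymbol\varphi_j-\mathbf P_T\boldsymbol\varphi_j$ has $\gamma\le\|\mathbf u_j\|^2\le1$.

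Adding a set $I\subseteq J'$ to $S$ moves the projection of $\boldsymbol\varphi_j$ by at least the norm of the projection of $\mathbf u_j$ on $\operatorname{span}(\mathbf u_i)_{i\in I}$. There are two cases.

1. The average of $|\langle\mathbf u_i,\mathbf u_j\rangle|$ over $J'\times J'$ exceeds $B/M$. Adding one suitable atom moves the atoms of $J'$ by a total length at least $B|J|/(2M)$.
2. Otherwise Lemma 4 applies. Adding at most $8\delta^{-4}$ atoms finishes at least $\delta^3|J|/(2M)$ new atoms.

Count the length of each atom only until it is finished. Before the last step of a phase, the total length is at most $(\tau+q)|J|\le2\tau|J|$. Before that step there are therefore at most $4\tau M/B$ steps of the first kind and $2qM\delta^{-3}$ of the second. The number of atoms added in all phases is at most
$$n\Big(\frac{4\tau M}B+\frac{16M}{K^3}+8K^4\Big)\le\frac{8M}{\gamma B}+\frac{16M}{K^2}+8K^5\le\frac{3s}4 .$$
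The same count applies to each initial part of the process, so $|S|\le s$ holds throughout. An atom finished in the last phase has travelled at least $n\tau>1/\gamma$. This contradicts Theorem 3. □

## 5. A MATCHING CONSTRUCTION

**Theorem 6** (Small hulls)**.** *For all $1\le s\le N$, there is a real dictionary of $N$ atoms in dimension $M\le C_\rho\,s\,h(N)^2$ with the following property. Every support of size at most $s$ lies in a full-rank support of size at most $C\rho^{-8}s$ that satisfies (1).*

Here $C_\rho$ depends only on $\rho$. Throughout, $C$ denotes absolute constants.

The idea is as follows. We start from a sparse random matrix, analyzed by expansion and peeling in the spirit of [14, 15]. Each row receives a *guard* atom, which enters the hull when the row is overloaded. An atom whose rows are all guarded would be linearly dependent on its guards. We therefore give it much weaker components on further levels of rows.

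The $\ell_1$ masses of these components must grow, so that each level can absorb what the previous ones pass on. Yet large masses would break (1) for the atoms outside the hull. We resolve this by giving the atoms small masses and letting trees of guards amplify them. The amplification acts only along guards that are in the hull.

### 5.1. The dictionary

Let $\sigma=\rho/4$ and $\varepsilon=c\sigma^6$, where $c$ is a small absolute constant on which the constants $C$ of the proof do not depend. Let $t=\lceil s/\varepsilon\rceil$. We may assume $t\le N$, since otherwise the identity matrix proves the theorem. Set
$$D=g^{200},\quad d=D^2,\quad k=g^{20},\quad\Gamma=2g^3,\quad\Delta_e=dk^e,$$
where $g$ is the least integer above a large constant $g_0(\rho)$ such that
$$\varepsilon D\log D\ge40\log N.\tag{3}$$
Then $D\le C_\rho h(N)$. Let $E\ge1$ be the least positive integer with $\Delta_E>t$. By (3), $E\le D$. Also $E\le1+t/d$.

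**Rows.** The *base level*, numbered $0$, consists of $d$ blocks of $W=\lceil C_1t/\varepsilon\rceil$ rows, where $C_1$ is a large absolute constant.

The other levels are grouped in *branches* $i\ge0$, with $2^i\le E$. Branch $i$ has the levels $\lambda=(i,e)$ with *height* $e$ in the range
$$e_i:=\lceil2^{i-1}\rceil\le e\le\min(2^{i+1}-1,E).$$
Its first level $(i,e_i)$ is its *root*. Each of its levels has $W_i=\lceil td/3^i\rceil$ rows. Since $3^i\le D^{1.6}$, we have $W_i\ge g^{80}t$.

We number these levels $1,\dots,L$ in lexicographic order, and write $\Delta_\lambda=\Delta_e$. A level is a *stop* if $e\ge2^i$, and an *amplifier* otherwise. Each height in $[1,E]$ has exactly one stop and at most one amplifier. Thus $L\le\min(2D,4\varepsilon t)$.

The *mass* of level $(i,e)$ is
$$m_{(i,e)}=Dg^{\min(e,\;3e-2^{i+1})}.$$
It equals $Dg^e$ at a stop and is at most $Dg^{e-2}$ at an amplifier. The root masses are $\mu_0=Dg$ and $\mu_i=Dg^{-e_i}$ for $i\ge1$.

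**Guards.** Join consecutive levels of a branch by $k$ independent uniform bijections. This gives each row $k$ *children*, counted with multiplicity. Base rows and rows in the last level of a branch have no children. For a row $r$ of level $\lambda$, let
$$\boldsymbol\psi_r=\mathbf e_r-b_\lambda\sum_{r'\text{ child of }r}\mathbf e_{r'},\qquad b_\lambda=\frac{m_{\lambda+1}}{k\,m_\lambda}\le g^{-17},$$
with $b_\lambda=0$ at levels without children.

**Main atoms.** Let $M$ be the number of base rows plus twice the number of other rows. Branch $i$ has at most $2^{i+1}$ levels, so $M\le Ctd/\varepsilon\le C_\rho sh(N)^2$. If $M\ge N$, we again use the identity. Otherwise we create $N-M$ *main atoms*, independently.

Main atom $j$ draws one uniform row in each base block, which gives a set $R_j$ of $d$ rows. At the root of each branch $i$, it makes $\Delta_{e_i}$ independent uniform draws. Let $\nu_{j,\lambda}(r)$ count the paths that start from these draws, follow children, and end at the row $r$ of level $\lambda$. There are $\Delta_\lambda$ such paths in all. Put
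$$\boldsymbol\alpha_{j,0}=D^{-1}\mathbf 1_{R_j},\qquad\boldsymbol\alpha_{j,\lambda}=\frac{m_\lambda}{\Delta_\lambda}\nu_{j,\lambda},\qquad\mathbf a_j=\boldsymbol\alpha_{j,0}+\sum_i\boldsymbol\alpha_{j,(i,e_i)} .$$
By the choice of $b_\lambda$,
$$\sum_r\boldsymbol\alpha_{j,\lambda}(r)\,\boldsymbol\psi_r=\boldsymbol\alpha_{j,\lambda}-\boldsymbol\alpha_{j,\lambda+1},\tag{4}$$
where the last term is absent if level $\lambda$ has no children.

**Scaling.** Let $\mathbf\Omega$ multiply the rows of level $\lambda$ by $\eta^\lambda$, for a small $\eta>0$. For each non-base row $r$, add a new coordinate vector $\mathbf f_r$. The dictionary consists of the following vectors, each divided by its norm:

- $\mathbf\Omega\mathbf a_j$ for each main atom $j$;
- the guard $\mathbf e_r$ for each base row;
- the two guards $\mathbf f_r\pm\mathbf\Omega\boldsymbol\psi_r$ for each other row.

These are $N$ vectors that span $\mathbb R^M$. Their norms tend to $1$ as $\eta\to0$.

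### 5.2. Expansion properties

For a vector $\nu$ of counts, let $\operatorname{exc}(\nu)=\sum_r(\nu(r)-1)_+$. The total count on the rows where $\nu\ge2$ is at most $2\operatorname{exc}(\nu)$. Write $\nu_{J,\lambda}=\sum_{j\in J}\nu_{j,\lambda}$, and define
$$G_i=g^{9e_i},\qquad\beta_i=\frac{g^{22}t}{W_i}+\frac{5G_i\log N}{\Delta_{e_i}} .$$
By (3), $\beta_i\le g^{22}3^i/d+g^{-10e_i}/D$. For large $g$, this gives
$$\beta_i\le g^{-57},\qquad\sum_i\mu_i\beta_i\le g^{-8}.\tag{5}$$

**Lemma 7** (Expansion)**.** *The random choices can be fixed so that the following hold, for all levels $\lambda=(i,e)$ and all sets $U,J$ of main atoms.*

**(P1)** *If $|U|\le2t$, then $U$ can be ordered so that $\sum_{r\in R_j}\min(\kappa_{rj}^2,D)\le\varepsilon d$ for each $j\in U$. Here $\kappa_{rj}$ is the number of earlier atoms of $U$ that use the row $r$.*

**(P2)** *The children of any set of $q\le gt$ rows of level $\lambda$ have excess at most $8q$.*

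**(P3)** *If $|J|\Delta_\lambda\le g^{21}t$, then $\operatorname{exc}(\nu_{J,\lambda})\le\beta_i|J|\Delta_\lambda$.*

**(P4)** *Let $V\in[1,t]$ be an integer. If $\mathbf v$ is a vector on level $\lambda$ with $0\le\mathbf v\le G_i$, $\|\mathbf v\|_1\le gt$ and $\|\mathbf v\|^2\le V$, then*
$$\langle\nu_{J,\lambda},\mathbf v\rangle/\Delta_\lambda\le3\sqrt{|J|V/\Delta_\lambda}+\beta_i|J| .$$

*Proof.* *(P1).* Let $\ell_r$ be the number of atoms of $U$ that use $r$. Put $f(\ell)=\ell\min((\ell-1)^2,D)$. It suffices to have $\sum_rf(\ell_r)\le\varepsilon d|U|$ for all $|U|\le2t$. Indeed, some atom can then be placed last, and we repeat with the others.

Let $\theta=\log D/(4D)$. For $\ell\ge2$ we have $\theta\min(\ell^2,D)\le\frac12\log\ell$, so $\exp(\theta f(\ell))\le\ell^{\ell/2}\le\ell!$. With $a=|U|/W\le1/2$, we also have $\Pr(\ell_r=\ell)\le a^\ell/\ell!$. Using $\exp(x)-1\le x\exp(x)$,
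$$\mathbb E\exp(\theta f(\ell_r))\le1+\theta\sum_{\ell\ge2}\ell^3a^\ell\le1+C\theta a^2 .$$
The loads $\ell_r$ are negatively associated [16], so the expectation of the product of these exponentials is at most the product of their expectations. For large $C_1$, it is at most $\exp(\theta\varepsilon d|U|/2)$. By Markov's inequality and (3), a given $U$ fails with probability at most $N^{-5|U|}$.

*(P2).* Reveal the $kq$ children in turn. Each repeats an earlier one with conditional probability at most $2kq/W_i$. So some set of size $q$ fails with probability at most
$$\binom{W_i}q\binom{kq}{8q}\Big(\frac{2kq}{W_i}\Big)^{8q}\le\big(3k^{16}(q/W_i)^7\big)^q\le g^{-232q}.$$
The sum over $q$ and over the levels is at most $4g^{-32}$.

*Single trees.* Let $\bar k=k^{e-e_i}$, and let $\mathbf n_x$ count the endpoints at level $\lambda$ of the $\bar k$ paths from the root row $x$. If $e>e_i$, then $\bar k\le t/d$. Two different paths from $x$ have the same endpoint with probability $1/W_i$, as one sees at the last step where they use different bijections. By Markov's inequality, with probability at least $1-L/d$, all levels satisfy
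$$\operatorname*{average}_x\ (\|\mathbf n_x\|^2-\bar k)\le\bar k\,t/W_i.\tag{6}$$
Fix bijections that satisfy (P2) and (6). For a uniform $x$, the endpoint of each path is uniform.

*(P3).* Reveal the $|J|\Delta_{e_i}$ root draws in turn. Each increases $Z=\operatorname{exc}(\nu_{J,\lambda})/\bar k$ by an amount in $[0,1]$. By (6), its conditional mean is at most $(1+g^{21})t/W_i$. If $\bar Z$ is the sum of these bounds, then $\mathbb E\exp Z\le\exp(2\bar Z)$. So $Z\le2\bar Z+5|J|\log N$ except with probability $N^{-5|J|}$. This implies (P3).

*(P4).* Let $Z$ be the supremum of $\langle\nu_{J,\lambda},\mathbf v\rangle/(G_i\bar k)$ over the allowed $\mathbf v$. It is a supremum of sums of $[0,1]$-valued functions of independent draws. Such a variable is self-bounding, hence $\mathbb E\exp Z\le\exp(2\mathbb EZ)$ [17, Theorem 6.12].

The mean of $\nu_{J,\lambda}$ is the constant vector $|J|\Delta_\lambda/W_i$. By (6), its expected squared distance to that mean is at most $2|J|\Delta_\lambda$. Therefore
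$$G_i\bar k\,\mathbb EZ\le|J|\Delta_\lambda\,gt/W_i+\sqrt{2|J|\Delta_\lambda V}.$$
We have $Z\le2\mathbb EZ+5|J|\log N$ except with probability $N^{-5|J|}$, and this implies (P4).

There are at most $N$ levels, $N$ values of $V$ and $N^q$ sets of size $q$. A union bound completes the proof. □

Property (P2) has the following consequence. For any set $R$ of at most $gt$ rows and any vector $\mathbf u$, with $\lambda$ the level of $r$,
$$\sum_{r\in R}\Big(b_\lambda\sum_{r'\text{ child of }r}u_{r'}\Big)^2\le25g^{-14}\|\mathbf u\|^2.\tag{7}$$
To see it, work in one level. Some row of $R$ has at most $16$ edges whose endpoint is hit more than once. Mark those edges, remove the row, and repeat. The unmarked edges have distinct endpoints, so their matrix has norm at most $\sqrt k$. The matrix of marked edges has row sums at most $16$ and column sums at most $k$, so its norm is at most $4\sqrt k$. Finally, $5b_\lambda\sqrt k\le5g^{-7}$.

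### 5.3. Choice of the superset

Fix a support $S$ with $|S|\le s$. We write $r\in S$ when a guard of the row $r$ is in $S$. We obtain the superset as a fixed point of a monotone map.

A *state* consists of integer weights $w_j\in[0,D]$ and integer depths $\tau_j\ge0$ for the main atoms, and of a set $Y$ of non-base rows. It is *small* if
$$\|\mathbf w\|^2\le t,\qquad\sum_{j:\,\tau_j\ge1}\Delta_{\tau_j-1}\le t,\qquad|Y|\le g^{-7}t.$$
In a small state, $\tau_j\le E$. Atom $j$ *ends* at the stop of height $\tau_j$, or at the base if $\tau_j=0$. It *passes* all earlier levels. It *reaches* the levels that it passes and the one where it ends.

For $\lambda\ge1$, let $A_\lambda$ be the set of atoms that reach $\lambda$, and let $F_\lambda=\operatorname{supp}\nu_{A_\lambda,\lambda}$. Let $O_\lambda\subseteq F_\lambda$ be the set of rows used by the atoms that pass $\lambda$. Within a branch, $F_{\lambda+1}$ is the set of children of $O_\lambda$. Write $F$ and $O$ for the unions over the levels, and let $X$ be the set of non-base rows in $S\cup Y\cup O$.

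Working backwards through the levels, define on the non-base rows
$$\hat z_r=b_\lambda\sum_{r'\text{ child of }r}\big(\Gamma\mathbf 1_X(r')+z_{r'}\big),\qquad z_r=\mathbf 1_X(r)\,\hat z_r,\qquad\mathbf v=2\cdot\mathbf 1_S+\Gamma\mathbf 1_Y+\mathbf z .$$
Let $o_\lambda(j)$ be the fraction of the $\Delta_\lambda$ paths of $j$ that end in $\operatorname{supp}\nu_{A_\lambda\setminus\{j\},\lambda}$. The *pressures* on atom $j$ are
$$P_\lambda(j)=\frac{\langle\nu_{j,\lambda},\mathbf v\rangle}{\Delta_\lambda}+\Gamma o_\lambda(j),\qquad\pi_j=\sum_i\mu_iP_{(i,e_i)}(j),$$
$$p_j=\frac1d\sum_{r\in R_j}\Big[\min\Big(D,\sum_{j'\ne j:\ r\in R_{j'}}w_{j'}\Big)+D\,\mathbf 1_S(r)\Big].\tag{8}$$

The next state $(\mathbf w',\boldsymbol\tau',Y')$ is given by four rules.

1. Put $\hat w_j=\lceil2(1+\pi_j+2p_j/\sigma)\rceil$ if $j\in S$ or $\pi_j+p_j\ge\sigma^2$. Otherwise put $\hat w_j=0$.
2. Let $\tau_j'$ be the least nonnegative integer such that $\tau_j'\ge1$ if $\hat w_j>\sigma D/2$, and $\tau_j'>e$ whenever $P_{(i,e)}(j)\ge\sigma/8$.
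3. Put $w_j'=\hat w_j$ if $\tau_j'=0$, and $w_j'=D$ otherwise.
4. A row $r$ of level $\lambda\ge1$ is in $Y'$ if one of the following holds:
   - (a) $\nu_{A_\lambda,\lambda}(r)\ge2$;
   - (b) at least $\sigma g^{17}$ children of $r$ are also children of $O_\lambda\setminus\{r\}$;
   - (c) $\hat z_r\ge\sigma$.

**Lemma 8** (Small fixed point)**.** *This map has a small fixed point. At that fixed point, at most $Ct/\sigma^2$ base rows have $\sum_{j:\,r\in R_j}w_j\ge\sigma D$.*

*Proof.* All the quantities above are nondecreasing in the state. It suffices to show that the image of a small state is small, because the iterates of the zero state then increase to a fixed point.

Several estimates below apply only to sets up to a certain size. In each case we apply the estimate to a subset of at most that size. The resulting bound is smaller than that size, so it holds for the whole set.

Summing geometric series, a small state satisfies
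$$|O|\le4t,\qquad|X|\le6t,\qquad\sum_\lambda|A_\lambda|\Delta_\lambda\le4kt,\qquad|A_\lambda|\le t/d.\tag{9}$$

*Step 1: the rows.* By (7), $\|\mathbf z\|\le5g^{-7}(\Gamma\sqrt{6t}+\|\mathbf z\|)$, so $\|\mathbf z\|^2\le Cg^{-8}t$. By (7) again, at most $C\sigma^{-2}g^{-8}t$ rows satisfy (c). By (P3) and (9), at most $4g^{-37}t$ rows satisfy (a).

Let $R$ be a set of at most $|O_\lambda|$ rows of level $\lambda$ that satisfy (b). Then (P2), applied to $R\cup O_\lambda$, gives $\sigma g^{17}|R|\le32|O_\lambda|$. Altogether, $|Y'|\le g^{-7}t$ for large $g$.

*Step 2: the depths.* We have $\|\mathbf v\|^2\le C(s+t/g)\le C\varepsilon t\le t$. As $\mathbf v$ is supported in $X$, also $\|\mathbf v\|_1\le gt$. The ratio of two masses of branch $i$ is at most $g^{5e_i}$. So on that branch the recursion gives $z_r\le2\Gamma g^{5e_i}$, and $\mathbf v\le G_i$. Thus (P4) applies to the restriction $\mathbf v_\lambda$ of $\mathbf v$ to each level.

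Next, (P3) applied to $J\cup A_\lambda$ gives
$$\sum_{j\in J}o_\lambda(j)\le4\beta_i|A_\lambda|\qquad\text{whenever }|J|\le|A_\lambda|.\tag{10}$$

Let $n_\lambda$ be the number of atoms with $P_\lambda(j)\ge\sigma/8$. For each of them, one of the two terms of $P_\lambda(j)$ is at least $\sigma/16$. Counting the two cases with (P4) and (10),
$$\sum_\lambda n_\lambda\Delta_\lambda\le\sum_\lambda\Big(C\sigma^{-2}(1+\|\mathbf v_\lambda\|^2)+C\sigma^{-1}\Gamma g^{-57}|A_\lambda|\Delta_\lambda\Big)\le C\sigma^{-2}\varepsilon t.\tag{11}$$

*Step 3: the pressure from the branches.* Let $J$ be any set of at most $t$ main atoms. Let $\lambda$ be the root of branch $i$, and write $\Delta=\Delta_\lambda$. By (P4), the $n$-th largest value of $\langle\nu_{j,\lambda},\mathbf v\rangle/\Delta$ is at most $\min(G_i,3\sqrt{t/(n\Delta)})+\beta_i$. Split the sum of squares at $n=t/(G_i^2\Delta)$. The norm of these values over $J$ is then at most
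$$C\sqrt{(t/\Delta)\log(G_i^2\Delta)}+\beta_i\sqrt t .$$

By (10), the $|A_\lambda|$ largest values of $o_\lambda$ sum to at most $4\beta_it/d$, and the others are at most $4\beta_i$. Since $o_\lambda\le1$, its norm over $J$ is at most $2\sqrt{\beta_it}/D+4\beta_i\sqrt t$.

Now sum over $i$, using (5), $\mu_i/\sqrt{\Delta_{e_i}}\le g^{1-10e_i}$ and $\sum_i\mu_i\le2gD$. We obtain
$$\|\boldsymbol\pi_J\|^2\le Cg^{-10}t\le\varepsilon t.\tag{12}$$

*Step 4: the pressure from the base.* Order $U=J\cup\operatorname{supp}\mathbf w$ as in (P1). For a base row $r$, let $\chi_r$ be the weight of its first user, or $0$ if it has none. Let $\xi_r$ be the total weight of its other users, truncated at $D$. Then $\|\boldsymbol\chi\|^2\le dt$.

Each value of $\kappa_{rj}$ occurs at most once in a row. For the users with $1\le\kappa_{rj}<\sqrt D$, Cauchy–Schwarz gives $(\sum w_j)^2\le2\sum\kappa_{rj}^2w_j^2$. For the later users, $\min(D,\sum w_j)^2\le D\sum w_j^2$, because the weights are integers. So (P1) yields
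$$\|\boldsymbol\xi\|^2\le4\varepsilon dt .$$
A row of total weight at least $\sigma D$ has $\chi_r+\xi_r\ge\sigma D$. This proves the second claim of the lemma.

Put $\boldsymbol\zeta=\boldsymbol\xi+D\mathbf 1_S$, so that $\|\boldsymbol\zeta\|^2\le C\varepsilon dt$. For $j\in J$, split the sum in (8) in three parts.

- If $\kappa_{rj}=0$, the bracket is at most $\zeta_r$. Each row occurs in this way for only one $j$.
- If $1\le\kappa_{rj}<\sqrt D$, the bracket is at most $\zeta_r+\chi_r$. By (P1), the square of this part is at most $\varepsilon d\sum_r(\zeta_r+\chi_r)^2/\kappa_{rj}^2$.
- At most $\varepsilon D$ rows have $\kappa_{rj}\ge\sqrt D$, and each bracket is at most $2D$.

Therefore $d\|\mathbf p_J\|\le D\|\boldsymbol\zeta\|+\sqrt{2\varepsilon d}\,\|\boldsymbol\zeta+\boldsymbol\chi\|+2\varepsilon d\sqrt t$, which gives
$$\|\mathbf p_J\|^2\le C\varepsilon t.\tag{13}$$

*Step 5: the weights.* Rule 1 implies $\hat w_j\le C\sigma^{-2}(\mathbf 1_S(j)+\pi_j+p_j)$. By (12) and (13), $\|\hat{\mathbf w}_J\|^2\le C\sigma^{-4}\varepsilon t<t$ whenever $|J|\le t$. So $\hat{\mathbf w}$ has fewer than $t$ nonzero entries, and the bound holds for the whole vector.

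If $\tau_j'\le1$, then $w_j'\le2\hat w_j/\sigma$. If $\tau_j'=1$, also $\Delta_0=(w_j')^2$. If $\tau_j'\ge2$, then $(w_j')^2\le\Delta_{\tau_j'-1}$, and $j$ is counted in (11) at a level of height $\tau_j'-1$. Both sums in the definition of a small state are thus at most $C\sigma^{-6}\varepsilon t$. This is at most $t$ for small $c$. □

From now on, the state is this fixed point. Let $X_0$ be the set of base rows that are in $S$ or have total weight at least $\sigma D$. The support $T$ consists of the main atoms with $w_j>0$ and all guards of the rows in $X_0\cup X$. Then
$$S\subseteq T,\qquad|T|\le Ct/\sigma^2=O(\rho^{-8}s).$$
An atom with $\tau_j\ge1$ has weight $D$. So all the rows of an atom are guarded at every level that it passes, including the base.

### 5.4. Stability of the superset

We first treat the limit $\eta\to0$. Let $\mathbf\Theta_T$ be the matrix whose columns are the $\mathbf a_j$ with $w_j>0$ and the $\boldsymbol\psi_r$ with $r\in X_0\cup X$.

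Call a real vector $\mathbf y$ on the rows *admissible* if it has the following form at each level $\lambda\ge0$. On the rows outside $X_0\cup X$, it agrees with a combination $\sum x_j\boldsymbol\alpha_{j,\lambda}$ over the main atoms of $T$ that end at $\lambda$.

**Lemma 9** (Stability in the limit)**.** *At each level, the vectors $\boldsymbol\alpha_{j,\lambda}$ in that combination are linearly independent outside $X_0\cup X$. The map $\mathbf\Theta_T^*$ is injective on admissible vectors. If $\mathbf y$ is admissible and $\boldsymbol\theta$ is an $\mathbf a_j$ or a $\boldsymbol\psi_r$ that is not a column of $\mathbf\Theta_T$, then*
$$|\langle\mathbf y,\boldsymbol\theta\rangle|\le3\sigma\|\mathbf\Theta_T^*\mathbf y\|_\infty .$$

*Proof.* Assume $\|\mathbf\Theta_T^*\mathbf y\|_\infty\le1$.

*The branches.* We prove by backward induction on $\lambda\ge1$ that
$$|y_r|\le\begin{cases}\Gamma+z_r,&r\in Y\cup O,\\2+z_r,&r\in X\setminus(Y\cup O),\\\sigma\mathbf 1_F(r),&r\notin X.\end{cases}\tag{14}$$
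At any level where (14) holds, it implies
$$\langle\boldsymbol\alpha_{j,\lambda},|\mathbf y|\rangle\le m_\lambda P_\lambda(j)\qquad\text{if }j\text{ does not reach }\lambda.\tag{15}$$

Let $r\in X$. The bound $|\langle\mathbf y,\boldsymbol\psi_r\rangle|\le1$ and the induction hypothesis give
$$|y_r|\le1+z_r+\sigma b_\lambda\,\#\{\text{children of }r\text{ in }F\}.$$
The last term is at most $g^3$. If $r\notin Y\cup O$, rule 4(b) makes it at most $\sigma^2$. This proves the first two cases of (14).

Outside $X$, the vector $\mathbf y$ vanishes except on the rows of atoms that end at $\lambda$. Let $j$ be such an atom, with $\lambda=(i,e)$ a stop. By rule 2, $P_{\lambda'}(j)<\sigma/8$ at all levels $\lambda'$ of height at least $e$.

Each row of $j$ in $X$ is in $S\cup Y$ or is used by another atom of $A_\lambda$. So these rows carry at most a fraction $P_\lambda(j)$ of the mass of $\boldsymbol\alpha_{j,\lambda}$. They also contribute at most $m_\lambda P_\lambda(j)$ to $|\langle\mathbf y,\boldsymbol\alpha_{j,\lambda}\rangle|$.

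By rule 4(a), the remaining rows of $j$ are used exactly once among the atoms of $A_\lambda$. This proves the linear independence at level $\lambda$. It also shows that $\mathbf y$ has a constant value $y^*$ on those rows. By (4),
$$\mathbf a_j=\sum_{0\le\lambda'<\lambda}\sum_r\boldsymbol\alpha_{j,\lambda'}(r)\boldsymbol\psi_r+\boldsymbol\alpha_{j,\lambda}+\sum_{i'>i}\boldsymbol\alpha_{j,(i',e_{i'})}.$$
We bound the inner product of $\mathbf y$ with the two sums.

- All guards in the first sum are columns of $\mathbf\Theta_T$. It contributes at most $D+\sum_{1\le\lambda'<\lambda}m_{\lambda'}\le CDg^{e-1}$.
- A branch $i'\ge i+2$ has its root at a height above $e$. By (15), it contributes at most $\mu_{i'}$. These terms sum to at most $D$.
- If branch $i+1$ exists, its levels up to height $e$ are amplifiers. There $\mathbf y$ vanishes outside $X$, so every row satisfies $|y_r|\le1+b_{\lambda'}\sum_{\text{children}}|y_{r'}|$. Iterate this from the root to level $(i+1,e)$, and then apply (15). The contribution is at most $\sum_{e'\le e}m_{(i+1,e')}\le2Dg^{e-2}$.

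Since $|\langle\mathbf y,\mathbf a_j\rangle|\le1$ and $m_\lambda=Dg^e$, we get $(1-\sigma/8)|y^*|\le\sigma/8+C/g$. Hence $|y^*|\le\sigma$, and (14) is proved.

*The base.* Let $\tau_j=0$, so that $w_j\le\sigma D/2$. By (15), the branches contribute at most $\pi_j$ to $|\langle\mathbf y,\mathbf a_j\rangle|$. A row of $R_j\cap X_0$ is in $S$ or receives weight at least $\sigma D/2$ from other atoms. Therefore
$$q_j:=\frac{|R_j\cap X_0|}D+\frac1d\sum_{r\in R_j\setminus X_0}\ \sum_{j'\ne j:\ r\in R_{j'}}w_{j'}\le\frac{2p_j}\sigma .$$
If $j\in T$, rule 1 gives $1+\pi_j+q_j\le w_j/2$. In particular, at least half of $R_j$ is outside $X_0$.

Take any coefficients $x_j$ that represent $\mathbf y$ at the base. Suppose that $a=\max|x_j|/w_j>1$, with the maximum attained at $j$. Expand $\langle\mathbf y,\mathbf a_j\rangle$ and use $|y_r|\le1$ on $X_0$. This gives
$$aw_j/2\le1+\pi_j+aq_j<aw_j/2,$$
which is impossible. So $|x_j|\le w_j$ for all these atoms.

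If $\mathbf\Theta_T^*\mathbf y=\mathbf 0$, our bounds apply to every multiple of $\mathbf y$ and of its coefficients, so both vanish. This proves the injectivity and the independence at the base.

*The outside columns.* A main atom outside $T$ has correlation at most $\pi_j+q_j\le2\sigma$, by rule 1. A base row outside $X_0$ has $|y_r|\le D^{-1}\sum_{j:\,r\in R_j}w_j<\sigma$. For any other row $r\notin X$, (14) and rules 4(b) and 4(c) give $|\langle\mathbf y,\boldsymbol\psi_r\rangle|\le\sigma+\sigma^2+\hat z_r\le3\sigma$. □

It remains to pass from the limit to a small positive $\eta$, as in the method of weighting for least squares [18].

*Proof of Theorem 6.* Let $\mathcal K_\lambda$ be the space of coefficient vectors $\mathbf x$ such that $\mathbf\Theta_T\mathbf x$ vanishes on the levels before $\lambda$. By (4), $\mathbf\Theta_T\mathbf x=\sum_ru_r\boldsymbol\psi_r$, where
$$u_r=x_r+\sum_jx_j\boldsymbol\alpha_{j,\lambda}(r)$$
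for $r$ of level $\lambda$, with $x_r=0$ on unguarded rows. The $\boldsymbol\psi_r$ form a unit triangular system. So $\mathbf x\in\mathcal K_\lambda$ exactly when $\mathbf u$ vanishes before $\lambda$. In that case $\mathbf\Theta_T\mathbf x$ and $\mathbf u$ agree on level $\lambda$.

Induction on $\lambda$, with the independence in Lemma 9, shows that $\mathbf x\in\mathcal K_\lambda$ forces $x_j=0$ for all main atoms that end before $\lambda$. Two facts follow. First, the level-$\lambda$ part of $\mathbf\Theta_T\mathbf x$ is admissible for $\mathbf x\in\mathcal K_\lambda$. Second, $\mathcal K_{L+1}=\{\mathbf 0\}$. Thus $\mathbf\Theta_T$ has full column rank, and so does $\mathbf\Phi_T$.

Choose complements $\mathcal K_\lambda=\mathcal Z_\lambda\oplus\mathcal K_{\lambda+1}$. Write any coefficient vector as $\mathbf x=\sum_\lambda\eta^{-2\lambda}\mathbf x_\lambda$ with $\mathbf x_\lambda\in\mathcal Z_\lambda$. The correlation of the signal $\mathbf\Omega\mathbf\Theta_T\mathbf x$ with $\mathbf\Omega\boldsymbol\theta$ is $\langle\mathbf y(\eta),\boldsymbol\theta\rangle$, where $\mathbf y(\eta)=\mathbf\Omega^2\mathbf\Theta_T\mathbf x$. On level $\lambda$,
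$$\mathbf y(\eta)=\sum_{\lambda'\le\lambda}\eta^{2(\lambda-\lambda')}\,\mathbf\Theta_T\mathbf x_{\lambda'} .$$

As $\eta\to0$, this converges uniformly on the unit sphere of tuples $(\mathbf x_\lambda)$. The limit is admissible and nonzero. By Lemma 9 and compactness, its largest correlation with $\mathbf\Theta_T$ is bounded away from zero. So for small $\eta$, the inequality of Lemma 9 holds for all $\mathbf y(\eta)$ with $3.5\sigma$ in place of $3\sigma$.

A general real signal of $\operatorname{span}\mathbf\Phi_T$ also has components on the $\mathbf f_r$ with $r\in X$. They are orthogonal to the atoms outside $T$. They cannot lower the largest correlation inside $T$, because $\max(|a+b|,|a-b|)\ge|b|$. Normalizing the atoms changes the ratios by factors that tend to $1$.

So for small $\eta$, the support $T$ is stable for real signals with constant $4\sigma=\rho$. As the dictionary is real, this gives (1). There are finitely many supports $S$, so one value of $\eta$ serves for all. □

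## 6. THE THRESHOLD

We can now state the main result.

**Theorem 10** (Dimension of greedy stability)**.** *Fix $0<\rho<1$. Let $s$ be large enough, and let $s^2\le N\le\exp(s^{1/12})$. Consider dictionaries of $N$ atoms in which every support of size $s$ has a full-rank superset that satisfies (1). Their least dimension is*
$$\Theta_\rho\!\left(s\Big(\frac{\log N}{\log\log N}\Big)^2\right).$$
*More precisely:*

1. *For some dictionary with $M\le C_\rho sh(N)^2$, every $\rho$-weak pursuit selects at most $C\rho^{-8}s$ different atoms on every $s$-sparse signal $\mathbf{\Phi x}$. If its residual tends to zero, its coefficients converge to $\mathbf x$.*
2. *For every dictionary with $M\le10^{-8}(1-\rho)^5sh(N)^2$, some $\rho$-weak pursuit selects at least $N^{0.9}$ different atoms on some $s$-sparse signal.*

*Proof.* Part 1 follows from Theorems 1 and 6, since $\mathbf x$ and all the iterates are supported in one full-rank support.

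For part 2, write $h=h(N)$ and $\gamma=1-\rho$. For large $s$, the parameter of Theorem 5 satisfies $\sqrt K\le0.0016\,\gamma h$. So $K^6\le h^{12}\le(\log N)^{12}\le s$, and
$$K^{30\sqrt K/\gamma}\le h^{0.096h}=N^{0.096}.$$
Some hull therefore has at least $N^{0.9}$ atoms, and Theorem 2 provides the signal and the pursuit.

Finally, $M\le s^{7/6}<N^{0.9}$ in this case. So that hull lies in no full-rank support, which proves the lower bound on the dimension. □

Part 1 covers OMP, and also plain MP, whose residual tends to zero in finite dimension [1].

In the same range of $N$, take $M=O(s\log N)$, where Basis Pursuit and weak OMP succeed on random matrices. Theorem 5 then gives a hull of $N^{1-o(1)}$ atoms in *every* dictionary. The gap between the two dimensions is a factor of order $\log N/(\log\log N)^2$.

## 7. CONCLUSION

The failure of local nestedness found in [5] can be put to use. With supersets that are a constant factor larger, the ERC controls the whole Weak General MP class in a dimension linear in the sparsity, up to a logarithmic factor that we determined. That factor is larger than the one for $\ell_1$ minimization, and no choice of dictionary removes the gap.

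The results have two limits. The construction is probabilistic, has large constants and is badly conditioned, so it addresses the exact-sparse problem only. The lower bound concerns the worst member of the class and needs a fixed margin $\rho<1$. For the ERC with no margin, Theorem 6 still applies, but we do not know whether it is optimal.

## 8. REFERENCES

[1] S. Mallat and Z. Zhang, "Matching pursuits with time-frequency dictionaries," *IEEE Trans. Signal Process.*, vol. 41, no. 12, pp. 3397–3415, 1993.

[2] Y. Pati, R. Rezaiifar, and P. Krishnaprasad, "Orthogonal matching pursuit: Recursive function approximation with applications to wavelet decomposition," in *Proc. Asilomar Conf. Signals, Syst., Comput.*, 1993, pp. 40–44.

[3] J. A. Tropp, "Greed is good: Algorithmic results for sparse approximation," *IEEE Trans. Inf. Theory*, vol. 50, no. 10, pp. 2231–2242, 2004.

[4] R. Gribonval and P. Vandergheynst, "On the exponential convergence of matching pursuits in quasi-incoherent dictionaries," *IEEE Trans. Inf. Theory*, vol. 52, no. 1, pp. 255–261, 2006.

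[5] B. Mailhé, B. Sturm, and M. D. Plumbley, "Behavior of greedy sparse representation algorithms on nested supports," in *Proc. IEEE ICASSP*, 2013.

[6] L. R. Welch, "Lower bounds on the maximum cross correlation of signals," *IEEE Trans. Inf. Theory*, vol. 20, no. 3, pp. 397–399, 1974.

[7] H. Rauhut, "On the impossibility of uniform sparse reconstruction using greedy methods," *Sampl. Theory Signal Image Process.*, vol. 7, no. 2, pp. 197–215, 2008.

[8] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.

[9] T. Zhang, "Sparse recovery with orthogonal matching pursuit under RIP," *IEEE Trans. Inf. Theory*, vol. 57, no. 9, pp. 6215–6221, 2011.

[10] S. Foucart, "Stability and robustness of weak orthogonal matching pursuits," in *Recent Advances in Harmonic Analysis and Applications*, Springer, 2013.

[11] A. Cohen, W. Dahmen, and R. DeVore, "Orthogonal matching pursuit under the restricted isometry property," arXiv:1506.04779, 2015.

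[12] A. Javanmard and A. Montanari, "Model selection for high-dimensional regression under the generalized irrepresentability condition," arXiv:1305.0355, 2013.

[13] B. Barak, P. Raghavendra, and D. Steurer, "Rounding semidefinite programming hierarchies via global correlation," in *Proc. IEEE FOCS*, 2011.

[14] M. Sipser and D. A. Spielman, "Expander codes," *IEEE Trans. Inf. Theory*, vol. 42, no. 6, pp. 1710–1722, 1996.

[15] R. Berinde, A. C. Gilbert, P. Indyk, H. Karloff, and M. J. Strauss, "Combining geometry and combinatorics: A unified approach to sparse signal recovery," in *Proc. Allerton Conf.*, 2008.

[16] D. Dubhashi and D. Ranjan, "Balls and bins: A study in negative dependence," *Random Structures & Algorithms*, vol. 13, no. 2, pp. 99–124, 1998.

[17] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities: A Nonasymptotic Theory of Independence*, Oxford University Press, 2013.

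[18] C. Van Loan, "On the method of weighting for equality-constrained least-squares problems," *SIAM J. Numer. Anal.*, vol. 22, no. 5, pp. 851–864, 1985.
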